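# Minimax estimation of conditional prevalence from group testing data with non-monotone missing covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of an $s$-smooth conditional prevalence function of $d$ covariates from error-free tests on random groups of fixed size. The covariates have an arbitrary distribution on the unit cube and can be missing in any set of patterns. The probability of each incomplete pattern is an unknown $\alpha$-Hölder function of the reported covariates and of the unobserved disease status. We assume that the prevalence is bounded away from 0 and 1, and that the probability of a complete record is bounded away from 0. Let $k$ be the largest number of covariates in an incomplete record. For $\alpha\le1$, we construct an estimator with squared error of order $n^{-2s/(2s+d)}+n^{-2\alpha/k}$, up to logarithms in the second term. When two different patterns contain $k$ covariates, we prove that neither exponent can be improved. The estimator rests on an imputation algorithm that turns $n$ records with values missing at random into order $n$ conditionally independent complete records. Their distribution approaches the true one faster than the usual rate for estimating the missing mechanism.

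**Keywords:** EM algorithm, hot deck, minimax rate, missing at random, moment matching, pooled data.

## 1 Introduction

In group testing, specimens are combined and a single test reveals whether anybody in the group is infected. Delaigle and Meister (2011) showed how to estimate the conditional prevalence $p(x)=\mathbb P(Y=1|X=x)$ nonparametrically from such tests. Delaigle, Huang and Lei (2020) allowed $X$ to be missing with a probability that depends on the unobserved status $Y$. For a single covariate, they proved that the usual nonparametric rate is retained. They also proposed, without convergence theory, a multivariate method for the case where one block of covariates is either fully observed or fully missing.

Respondents often skip different questions, so that the sets of reported covariates are not nested. Such missingness is called non-monotone. The missing at random (MAR) condition of Rubin (1976) still makes sense there, but explicit correction formulae give way to a nonlinear system of equations (Gill et al., 1997; Robins and Gill, 1997). We ask when the usual rate survives in this setting if nothing is assumed about the distribution of $X$, and what replaces it otherwise.

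The closest results concern non-grouped data. Sun and Tchetgen Tchetgen (2018) treat non-monotone MAR through a parametric model for the mechanism. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) leave the mechanism unspecified and obtain Hellinger rates for a smooth joint density. The regression result of the former takes the covariate distribution as known. Ray Choudhury et al. (2026) allow an unknown covariate distribution, for logistic regression with entries missing completely at random. Some restriction on the mechanism or on the distribution is to be expected (Robins and Ritov, 1997). Rough nuisance functions are also known to slow down estimation in models with a single missingness indicator or treatment (Robins et al., 2009; Kennedy et al., 2024). We know of no corresponding minimax result for non-monotone MAR, even with individual tests.

Under the assumptions in the abstract, including $\alpha\le 1$ and two patterns of size $k$, we show that the minimax root mean squared error is

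$$n^{-\min\{s/(2s+d),\ \alpha/k\}+o(1)}.$$

When all patterns are allowed, $k=d-1$. The smoothness of the mechanism needed for the usual rate is therefore $\alpha=ks/(2s+d)$, which is below $k/2$ for every $s$. Requiring the mechanism itself to be estimated at that rate would call for $\alpha\ge ks/d$. For two covariates and $s=2$, these thresholds are $1/3$ and $1$.

The upper bound comes from a result on missing data that does not involve grouping (Theorem 1). We run the EM iteration on samples rather than on estimated distributions, and use each imputation donor at most once. This avoids the bias caused by inserting noisy estimates into a nonlinear equation. The lower bound (Theorem 3) places the covariates on a graph with no short cycles. There the observable probabilities satisfy no polynomial equation of low degree, so that small sets of matching records can be made uninformative about $p$.

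Section 2 gives the model, section 3 the estimator and section 4 the results, together with the cases that remain open. Proofs are in the appendices.

## 2 Model and data

Each individual has covariates $X\in[0,1]^d$, a status $Y\in\{0,1\}$ and a set $R\subset\{1,\dots,d\}$ of reported coordinates. We call $(R,X_R)$ the individual's record. Either the record is complete, or $R$ belongs to a known family $\mathcal R$ of proper subsets. We put $k=\max_{r\in\mathcal R}|r|$ and suppose that $k\ge1$.

We assume that

$$\mathbb P(R=r\,|\,X=x,Y=y)=\pi_r(x_r,y),\qquad r\in\mathcal R, \tag{2.1}$$

and write $\pi_{\rm c}(x,y)=1-\sum_{r\in\mathcal R}\pi_r(x_r,y)$ for the probability of a complete record. If $Y$ were observed, (2.1) would be the general MAR condition. The models of Delaigle, Huang and Lei (2020) are those in which $\mathcal R$ has one element.

There are $n=Jm$ independent and identically distributed (i.i.d.) individuals, placed at random in $J$ groups of fixed size $m\ge1$. We observe all the records and, for $j=1,\dots,J$,

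$$Z_j^*=\prod_{i=1}^m(1-Y_{i,j}).$$

Bounded unequal group sizes reduce to this case by keeping the most frequent size. We let $q_0=\mathbb P(Y=0)$ and denote the law of $X$ by $P_X$.

Let $\mathcal H(s,L)$ be the class of functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Fix $s,\alpha>0$, $L\ge1$ and $0<c\le1/4$.

**Assumption A**

(A1) $p\in\mathcal H(s,L)$ and $c\le p\le1-c$.

(A2) $\pi_r(\cdot,y)\in\mathcal H(\alpha,L)$ for $r\in\mathcal R$ and $y=0,1$.

(A3) $\pi_{\rm c}\ge c$.

No condition is placed on $P_X$. Constants $C$ may change from line to line and depend only on $d,m,s,\alpha,L,c$. An event is called *negligible* if its probability is $O(n^{-t})$ for every $t>0$, uniformly over the model. Throughout, $n$ is sufficiently large.

## 3 Nonparametric estimator

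### 3.1 Main ideas

The members of negative groups form an i.i.d. sample of healthy individuals. Let $\mu$ be the law of $X$ given $Y=0$. In sections 3.1 and 3.2 we write $\pi_r=\pi_r(\cdot,0)$ and $g=\pi_{\rm c}(\cdot,0)$.

For each $r$, divide the space of $x_r$ into small cells, and let $E_r$ denote averaging over these cells under $\mu$. Suppose that we have complete donors with density $u$ relative to $\mu$. Take new records, keep the complete ones, and replace each incomplete one by a donor from its cell. The result has density

$$g+uD(u),\qquad\text{where } D(u)=\sum_{r\in\mathcal R}\frac{E_r\pi_r}{E_ru}. \tag{3.1}$$

This is the EM map of Dempster et al. (1977), and $u=1$ is a fixed point up to the variation of the $\pi_r$'s within cells. Simulating the E step goes back to Celeux and Diebolt (1985), and drawing donors from cells is hot deck imputation (Andridge and Little, 2010).

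To reach the rate $n^{-\alpha/k}$, we use cells that contain only a power of $\log n$ observations. The ratios in (3.1) then cannot be estimated accurately. However, a Poisson sample with density (3.1) can be produced without knowing them, provided that no donor is used twice. The complete records replenish the stock of donors, so the operation can be repeated without the sample shrinking.

The demand for donors can exceed the supply where $D(u)$ is large. We therefore cap $D(u)$ at $a=1-c/2$. The cap has to be located by estimation, but we shall see that the resulting error is a small fraction of the error already present.

Infected individuals cannot be treated in the same way, because the tests do not identify them. For them we use a likelihood in which the imputed healthy sample replaces $\mu$.

### 3.2 Imputation step

In this subsection, $n$ is the number of available records from $\mu$. Put

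$$b=\lceil\log^4n\rceil,\qquad T=\lceil\log^2n\rceil,\qquad \kappa=1/\log\log n,$$

$$N_t=\frac{cn}{20}\max\{T^{-1},a^{(T-t)/2}\},\qquad t=0,\dots,T.$$

**Cells.** For each $j\ge 1$ there is a $1/j$-Hölder map from $[0,1]$ onto $[0,1]^j$ (Milne, 1980). Let $h_r(x_r)$ be the smallest preimage of $x_r$ under this map, with $h_\emptyset=0$.

Attach to every individual an independent uniform variable $U$ on $[0,1]$, regarded from now on as an always observed part of $X$. The variable $h_r(X_r)+U/n$ has a continuous law. Sort its values among the complete cases in the first $\lfloor n/4\rfloor$ records. Cut $[0,2]$ at every $b$th value, and merge the last two intervals. The corresponding sets of values of $X$ are the *$r$-cells*. The $r$-cell of a record with pattern $r$ is observable.

**Rounds.** A *batch of size $N$* consists of a Poisson$(N)$ number of unused records. The initial stock consists of the complete records in a batch of size $N_0$. For $t=0,\dots,T-1$, put $N=N_t$ and $N'=N_{t+1}$, and form a new stock as follows.

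1. Assign the points of the stock independently to sets $S_1,S_2,S_3$, with probabilities $(1-\sqrt a)/2$, $(1-\sqrt a)/2$ and $\sqrt a$.

2. Take a batch of size $N'$. For each $r$-cell $I$, compute
$$\widehat d_I=\frac{\#\{\text{batch records with pattern $r$ in $I$}\}/N'}{\#(S_1\cap I)/\{N(1-\sqrt a)/2\}}.$$
Set $\rho_r(x)=\widehat d_I+2\kappa$ for $x\in I$, and $B=\{x:\sum_r\rho_r(x)>a\}$.

3. Let $\widehat w_I$ be the proportion of $S_2\cap I$ that lies outside $B$. Put $\widetilde w_I=\widehat w_I\,1\{\widehat w_I\ge\kappa\}$.

4. Move each point of $S_3\cap B$ to the new stock with probability $aN'/(\sqrt aN)$. Send each point $x\in S_3\setminus B$ to at most one queue, choosing the queue of its $r$-cell with probability $\rho_r(x)N'/(\sqrt aN)$. Order each queue at random.

5. Take a second batch of size $N'$ and put its complete records in the new stock. For each record with pattern $r$ in cell $I$, with probability $\widetilde w_I$, move the next point of that cell's queue to the new stock.

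The probabilities in step 4 sum to at most 1, because $N'/N\le a^{-1/2}$. The output consists of $\lfloor c^2n/40\rfloor$ points drawn without replacement from the last stock. The algorithm fails if it runs out of records or points, or if a denominator is zero. It uses neither $\alpha$ nor $L$.

### 3.3 Likelihood step

Divide the groups into three parts of nearly equal size. From the first, compute $\widehat q_0$ as the $m$th root of the proportion of negative groups, truncated to $[c,1]$.

From the second, take $\lfloor c^mn/6\rfloor$ members of negative groups and apply the imputation step. Divide its output into $|\mathcal R|+1$ sets of equal size. One set supplies the donors for each pattern, and we denote the points of the last set by $X_1'',X_2'',\dots$

Let $o^*=q_0p/(1-p)$, so that

$$\mathbb P(Y=1,X\in dx)=o^*(x)\,\mu(dx),\qquad p=o^*/(q_0+o^*). \tag{3.2}$$

Consider the functions $qp/(1-p)$ with $q\in[c,1]$ and $p$ satisfying (A1). They take values in $[c^2,1/c]$. Let $\mathcal O$ be a smallest $n^{-s/(2s+d)}$-net of this class in the supremum norm, with elements in the class.

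From the third part, use the first member of each of $J'=\lfloor c_1n\rfloor$ groups, where $c_1>0$ is a sufficiently small constant. Let $W_j=1-\widehat q_0^{\,1-m}Z_j^*$, a pseudo-response of the type used by Delaigle and Meister (2011).

If the $j$th record is complete, put $\Lambda_j(o)=\log\{c\,o(X_j)\}$. Otherwise, draw $\tau_j$ with $\mathbb P(\tau_j=i)=c^3(1-c^3)^{i-1}$ for $i\ge1$. Take $\tau_j$ unused donors $X'_{j,l}$ for that pattern from the record's cell, and put

$$\Lambda_j(o)=-\frac{\prod_{l=1}^{\tau_j}\{1-c\,o(X'_{j,l})\}}{\tau_j\,c^3(1-c^3)^{\tau_j-1}}. \tag{3.3}$$

This is a randomly chosen term of the series for the logarithm, a familiar device for unbiased estimation (see Rhee and Glynn, 2015). Finally, take

$$\widehat o\in\operatorname*{argmax}_{o\in\mathcal O}\sum_{j=1}^{J'}\{W_j\Lambda_j(o)-o(X_j'')\},\qquad \widehat p=\frac{\widehat o}{\widehat q_0+\widehat o}. \tag{3.4}$$

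If any step fails, set $\widehat p=1/2$.

## 4 Asymptotic properties

### 4.1 Asymptotic properties of $\widehat p$

Let $\delta_n^2=(\log^4n/n)^{\min(1,\,2\alpha/k)}$. The first theorem concerns the imputation step alone. It is proved in Appendix A.

**Theorem 1.** *Consider $n$ i.i.d. records, where $X$ has an arbitrary law $\mu$ on $[0,1]^d$ and $\mathbb P(R=r|X)=\pi_r(X_r)$ for $r\in\mathcal R$. Suppose that $\pi_r\in\mathcal H(\alpha,L)$ with $0<\alpha\le1$, and that $\sum_r\pi_r\le1-c$.*

*Then, on an enlarged probability space, there is a random probability measure $\nu$ satisfying*

$$C^{-1}\le\frac{d\nu}{d\mu}\le C,\qquad \mathbb E\int\Big(\frac{d\nu}{d\mu}-1\Big)^2d\mu\le C\delta_n^2,$$

*such that, outside a negligible event, the output of section 3.2 coincides with $\lfloor c^2n/40\rfloor$ variables that are i.i.d. with law $\nu$ conditionally on $\nu$ and the cells.*

The usual squared error for estimating an $\alpha$-Hölder function of $k$ variables is $n^{-2\alpha/(2\alpha+k)}$. The quantity $\delta_n^2$ is smaller by a power of $n$.

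The next theorem is proved in Appendix B.

**Theorem 2.** *Under (2.1) and Assumption A with $0<\alpha\le1$, for every $\mathcal R$ and every $P_X$,*

$$\mathbb E\int(\widehat p-p)^2\,dP_X\le C\Big\{n^{-2s/(2s+d)}+\Big(\frac{\log^4n}{n}\Big)^{2\alpha/k}\Big\}.$$

### 4.2 Optimality

Let $\mathcal M_n=\inf_{\widetilde p}\sup\mathbb E\int(\widetilde p-p)^2dP_X$. The infimum is over all estimators, possibly randomised, and the supremum is over all laws satisfying (2.1) and Assumption A. The following theorem is proved in Appendix C.

**Theorem 3.** *Let $\alpha>0$. Suppose that $\mathcal R$ contains two patterns, neither included in the other, each with at least $k'\ge1$ elements. For every $\eta>0$ there is a $c_\eta>0$ such that, for large $n$,*

$$\mathcal M_n\ge c_\eta\,n^{-2(1+\eta)\alpha/k'}.$$

*This remains true if every individual status is observed.*

With uniform covariates, no missingness and individual tests, the minimax risk is already of order $n^{-2s/(2s+d)}$ (Stone, 1982). This is also a lower bound for $\mathcal M_n$. Moreover, mechanisms with $\alpha>1$ are Lipschitz, so Theorem 2 applies to them with $\alpha=1$. We obtain the following.

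**Corollary 1.** *(i) If $\min(\alpha,1)>ks/(2s+d)$, then $\mathcal M_n\asymp n^{-2s/(2s+d)}$.*

*(ii) Suppose that two patterns in $\mathcal R$ have $k$ elements, and that either $\alpha\le1$ or $s/(2s+d)\le1/k$. Then*

$$\frac{\log\mathcal M_n}{\log n}\to-2\min\Big(\frac s{2s+d},\frac\alpha k\Big).$$

In particular, when all patterns are allowed and $d=2$ or $3$, the exponent is determined for every $s$ and $\alpha$. It does not depend on the group size.

**Remark 1.** The proof of Theorem 3 uses only two prevalence functions, which differ by a constant, and mechanisms within $o(1)$ of being completely at random. Thus, when $\alpha<k'/2$, even a one-parameter model for $p$ can fail to admit a uniformly $\sqrt n$-consistent estimator.

**Remark 2.** Three questions are left open. We do not determine the exponent when both $\alpha>1$ and $s/(2s+d)>1/k$. We do not show that the second term of Theorem 2 is necessary when only one pattern has $k$ elements. Finally, our lower bound uses discrete covariate distributions, and we do not claim it for densities bounded away from zero and infinity.

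## Appendix A Proof of Theorem 1

Norms and inner products are those of $L_2(\mu)$. Unless another measure is indicated, integrals are with respect to $\mu$.

### A.1 The cells

The law of a complete case has density between $c$ and $1/c$ relative to $\mu$. The Chernoff bound for the number of complete cases and for sums of uniform spacings shows that, outside a negligible event,

$$C^{-1}b/n\le\mu(I)\le Cb/n\quad\text{for all cells } I. \tag{A.1}$$

We condition on cells satisfying (A.1). On the complementary event we take $\nu=\mu$ and generate an independent sample from it.

If the interval defining an $r$-cell $I$ has length $l_I$, then any $\pi\in\mathcal H(\alpha,L)$ depending only on $x_r$ has squared oscillation on $I$ at most $C(l_I+1/n)^{\min(1,2\alpha/k)}$. There are at most $n/b$ such cells, and $\sum_I(l_I+1/n)\le3$. By concavity,

$$\sum_I\mu(I)\operatorname{osc}_I(\pi)^2\le C\delta_n^2. \tag{A.2}$$

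In particular, $b_r=E_r\pi_r$ satisfies $\|b_r-\pi_r\|\le C\delta_n$.

### A.2 The capped iteration

Let $\mathcal U=\{u:g\le u\le2g/c\}$. This convex set contains $1$, and its elements take values in $[c,2/c]$. If $u\in\mathcal U$ and $0\le K\le a$, then $g+uK\in\mathcal U$. Define

$$u^+=g+u\min\{D(u),a\}.$$

Since $\sum_r\pi_r=1-g\le a$, we have for $u\in\mathcal U$

$$\Big\|D(u)-\sum_r\pi_r\Big\|+\|u^+-1\|\le C(\|u-1\|+\delta_n). \tag{A.3}$$

With $\phi(t)=t-1-\log t$, put

$$\Psi(u)=\int\Big\{g\phi(u)+\sum_rb_r\phi(E_ru)\Big\}.$$

On $\mathcal U$, the functional $\Psi$ is convex and satisfies $C^{-1}\|u-1\|^2\le\Psi(u)\le C\|u-1\|^2$. Its gradient is

$$\nabla\Psi(u)=1+\beta-g/u-D(u),\qquad \beta=\sum_r(b_r-\pi_r).$$

The gradient is Lipschitz on $\mathcal U$ and vanishes at $u=1$.

**Lemma A.1.** *There is a constant $\gamma_0\in(0,1)$ such that $\Psi(u^+)\le(1-\gamma_0)\Psi(u)+C\delta_n^2$ for all $u\in\mathcal U$.*

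*Proof.* Jensen's inequality gives $\log(E_rv/E_ru)\ge E_r\{u\log(v/u)\}/E_ru$. Hence

$$\Psi(v)-\Psi(u)\le Q(v)+\langle\beta,v-u\rangle,$$

where

$$Q(v)=\int\big[v-u-\{g+uD(u)\}\log(v/u)\big].$$

The function $u^+$ minimises the integrand of $Q$ pointwise over $0<v\le g+au$.

For $0<\gamma\le c/2$, the function $v=u+\gamma(1-u)$ satisfies this constraint, because

$$v-au=(c/2-\gamma)u+\gamma\le g-2\gamma g/c+\gamma\le g.$$

We have $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$. Using this and then the convexity of $\Psi$, we get

$$\begin{aligned}Q(u^+)\le Q(v)&\le\gamma\langle\nabla\Psi(u)-\beta,1-u\rangle+C\gamma^2\|u-1\|^2\\&\le(-\gamma+C\gamma^2)\Psi(u)+C\delta_n\|u-1\|.\end{aligned}$$

By (A.3), $|\langle\beta,u^+-u\rangle|\le C\delta_n(\|u-1\|+\delta_n)$. Fix $\gamma$ so that $C\gamma^2\le\gamma/2$. Bounding the terms $C\delta_n\|u-1\|$ by $\gamma\Psi(u)/4+C\delta_n^2$ gives the result with $\gamma_0=\gamma/4$. ∎

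### A.3 One round of the algorithm

We couple the algorithm with an ideal version that differs from it only on negligible events. The ideal version has unlimited records. The batches have total mean size at most $2\sum_tN_t\le n/2$, so the event that the actual records run out is negligible.

Let $\mathcal F_t$ be generated by the cells and by the sets $S_1$, $S_2$ and the first batches of the rounds before round $t$. We prove by induction that, given $\mathcal F_t$, the ideal stock is a Poisson process with intensity $N_tu_t\mu$, for some $\mathcal F_t$-measurable $u_t\in\mathcal U$. This holds at $t=0$ with $u_0=g$.

Condition on $\mathcal F_t$ and write $u=u_t$. Then $S_1,S_2,S_3$ are independent Poisson processes. For an $r$-cell $I$, put

$$A_I=\int_Iu,\qquad d_I=A_I^{-1}\int_I\pi_r,\qquad w_I=A_I^{-1}\int_{I\setminus B}u.$$

We have $d_I\le1/c$ and, by (A.1), $NA_I\ge C^{-1}\log^2n$. Poisson and binomial tail bounds show that, outside a negligible event, all cells satisfy

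$$|\widehat d_I-d_I|\le\kappa^2,\qquad \#(S_2\cap I)\ge\kappa^{-2},\qquad|\widehat w_I-w_I|\le\kappa^3. \tag{A.4}$$

If (A.4) fails, the ideal version sets $u_{t+1}=u^+$ and draws a new Poisson stock with the required intensity. Suppose now that (A.4) holds.

**The new stock is Poisson.** Condition on $\mathcal F_{t+1}$. If $\widetilde w_I>0$, then $w_I\ge\kappa/2$ and $|\widetilde w_I/w_I-1|\le2\kappa^2$. Hence, with the convention $0/0=0$, in all cases

$$d_I\widetilde w_I/w_I\le\rho_r-\kappa\quad\text{on } I. \tag{A.5}$$

The length of the queue of $I$ is Poisson with mean $N'\rho_rw_IA_I$. The number of requests to it is Poisson with mean $N'd_I\widetilde w_IA_I$. When $\widetilde w_I>0$, both means are at most $CN'A_I$, and the first exceeds the second by at least $\kappa^2N'A_I/2$. The event that some queue runs out is therefore negligible.

The ideal version extends each such queue to an infinite i.i.d. sequence with law proportional to $u1_{I\setminus B}\,\mu$. By Poisson thinning, the following are mutually independent: these sequences, the numbers of requests, the points retained in $B$, and the complete records of the second batch. A Poisson number of i.i.d. points is a Poisson process. The new stock is thus Poisson with intensity $N'u_{t+1}\mu$, where

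$$u_{t+1}=g+uK,\qquad K(x)=\begin{cases}a,&x\in B,\\ \sum_{I\ni x}d_I\widetilde w_I/w_I,&x\notin B.\end{cases}$$

The sum contains one cell for each pattern. By (A.5) and the definition of $B$, we have $K\le a$. So $u_{t+1}\in\mathcal U$, which completes the induction.

**The error $e=u_{t+1}-u^+$ is small.** Under the first inequality in (A.4),

$$D(u)\le\sum_r\rho_r\le D(u)+C\kappa.$$

On $B$ this gives $D(u)\ge a-C\kappa$. Hence $|e|\le C\kappa$ on $B$, and $D(u)-\sum_r\pi_r\ge c/4$ there. By Markov's inequality and (A.3),

$$\mu(B)\le C\{\Psi(u)+\delta_n^2\}. \tag{A.6}$$

Outside $B$ we have $D(u)\le a$. Summing over the cells of all patterns,

$$\int_{B^c}e^2\le C\sum_IA_I(\widetilde w_I-w_I)^2/w_I.$$

Under (A.4) there are two cases for each cell.

- If $\widehat w_I<\kappa$, then $w_I\le2\kappa\le1/2$, and $(\widetilde w_I-w_I)^2/w_I=w_I\le4\kappa(1-w_I)$.
- Otherwise, $(\widetilde w_I-w_I)^2/w_I\le2(\widehat w_I-w_I)^2/\kappa$. Given $B$ and a value of $\#(S_2\cap I)$ that is at least $\kappa^{-2}$, the mean of $(\widehat w_I-w_I)^2$ is at most $\kappa^2(1-w_I)$.

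Now $\sum_IA_I(1-w_I)=|\mathcal R|\int_Bu\le C\mu(B)$, and $e=0$ when (A.4) fails. Together with (A.6), this yields

$$\mathbb E(\|e\|^2|\mathcal F_t)\le C\kappa\{\Psi(u)+\delta_n^2\}. \tag{A.7}$$

### A.4 Conclusion

Since $\nabla\Psi$ is Lipschitz and vanishes at 1,

$$\Psi(u_{t+1})\le\Psi(u^+)+C\|u^+-1\|\,\|e\|+C\|e\|^2.$$

Lemma A.1, (A.3) and (A.7) give

$$\mathbb E\{\Psi(u_{t+1})|\mathcal F_t\}\le(1-\gamma_0+C\sqrt\kappa)\Psi(u_t)+C\delta_n^2.$$

As $\kappa\to0$ and $T\ge\log^2n$, we obtain $\mathbb E\|u_T-1\|^2\le C\delta_n^2$.

Take $d\nu/d\mu=u_T/\int u_T$. The stated bounds follow from $c\le u_T\le2/c$ and $|\int u_T-1|\le\|u_T-1\|$. Given $\mathcal F_T$, the last ideal stock consists of a Poisson number of i.i.d. points from $\nu$, with mean at least $c^2n/20$. Outside a negligible event there are enough points for the output. On that event the ideal version draws more from $\nu$. ∎

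## Appendix B Proof of Theorem 2

A group is negative with probability at least $c^m$. Outside a negligible event, the second part of the data therefore provides the required healthy records. Their number is proportional to $n$, so Theorem 1 applies with $\delta_n$ changed by at most a constant factor.

The loss is bounded by 1. We may thus replace the output of the imputation step by its ideal version and assume (A.1). Condition on $\widehat q_0$, $\nu$ and the cells, and write $u=d\nu/d\mu$. In this appendix $\pi_r$ and $\pi_{\rm c}$ are evaluated at $y=1$. Note that $c\le dP_X/d\mu\le1/c$.

**Supply of donors.** Outside a negligible event, each cell $I$ has at least $C^{-1}n\mu(I)$ donors. The number of requests to $I$ is a sum of $J'$ independent variables. Each is nonzero with probability at most $\mu(I)/c$, and is then geometric. For a small fixed $t>0$, the moment generating function of this sum at $t$ is at most $\exp\{CJ'\mu(I)\}$.

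Since $n\mu(I)\ge C^{-1}\log^4n$, a shortage is negligible when $c_1$ is small enough. We may therefore extend the donors in each cell to an infinite i.i.d. sequence. The terms

$$\xi_j(o)=W_j\Lambda_j(o)-o(X_j'')$$

are then i.i.d. in $j$. Let $M(o)$ be their mean.

**The mean criterion.** By (3.3), given an individual with pattern $r$, the mean of $\Lambda_j(o)$ is $\log\{cE_r(uo)/E_ru\}$. Given the individual's $(X,Y,R)$, the variable $W_j$ is independent of $\Lambda_j(o)$ and has mean $Y+\zeta(1-Y)$, where $\zeta=1-(q_0/\widehat q_0)^{m-1}$.

Put

$$t_r=\frac{E_r(uo)}{E_r(uo^*)},\qquad\widetilde b_r=\frac{E_r(o^*\pi_r)}{E_r(uo^*)}.$$

Using (3.2) and $\log t=t-1-\phi(t)$, we find

$$\begin{aligned}M(o^*)-M(o)={}&\int o^*\Big\{\pi_{\rm c}\,\phi(o/o^*)+\sum_r\pi_r\phi(t_r)\Big\}\\&-\int(o-o^*)\Big(\pi_{\rm c}+u\sum_r\widetilde b_r-u\Big)+\mathrm{Rem}.\end{aligned}$$

The remainder comes from healthy individuals and satisfies $|\mathrm{Rem}|\le C|\zeta|\,\|o-o^*\|$.

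The first integral lies between $C^{-1}\|o-o^*\|^2$ and $C\|o-o^*\|^2$, by (A3) and the bound $\|t_r-1\|\le C\|o-o^*\|$. By (A.2), $\|\widetilde b_r-\pi_r\|\le C(\delta_n+\|u-1\|)$. Let

$$\Delta=\delta_n+\|u-1\|+|\widehat q_0-q_0|.$$

Since $\pi_{\rm c}+\sum_r\pi_r=1$, the last two terms are bounded by $C\Delta\|o-o^*\|$ in absolute value. Hence

$$C^{-1}\|o-o^*\|^2-C\Delta^2\le M(o^*)-M(o)\le C\|o-o^*\|^2+C\Delta^2. \tag{B.1}$$

**The stochastic error.** Each factor in the numerator of (3.3) lies in $[0,1-c^3]$. For an incomplete record, it follows that

$$|\Lambda_j(o)-\Lambda_j(o^*)|\le\frac{1}{c^2\tau_j}\sum_{l=1}^{\tau_j}|o-o^*|(X'_{j,l}).$$

The measures $P_X$, $\mu$ and $\nu$ have bounded density ratios. So $\xi_j(o)-\xi_j(o^*)$ is bounded by $C$ and has second moment at most $C\|o-o^*\|^2$.

Let $z=\log(2|\mathcal O|)+t$ with $t>0$. By Bernstein's inequality, with probability at least $1-e^{-t}$, the average of these differences is within

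$$C\|o-o^*\|\sqrt{z/n}+Cz/n$$

of its mean for every $o\in\mathcal O$. Compare $\widehat o$ with the element of $\mathcal O$ nearest to $o^*$ in the supremum norm, and use (B.1). On the same event,

$$\|\widehat o-o^*\|^2\le C\{n^{-2s/(2s+d)}+\Delta^2+z/n\}.$$

A Hölder ball has $\epsilon$-entropy at most $C\epsilon^{-d/s}$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). Thus $\log|\mathcal O|\le Cn^{d/(2s+d)}$. Also $\mathbb E(\widehat q_0-q_0)^2\le C/n$, so that $\mathbb E\Delta^2\le C\delta_n^2$ by Theorem 1.

We integrate over $t$ and use $|\widehat p-p|\le C(|\widehat o-o^*|+|\widehat q_0-q_0|)$. This bounds the risk by $C\{n^{-2s/(2s+d)}+\delta_n^2\}$. If $2\alpha>k$, then $\delta_n^2=\log^4n/n$ is absorbed by the first term. ∎

## Appendix C Proof of Theorem 3

We use two Poisson mixtures with matching moments, as in Wu and Yang (2016). The main step is to show that such mixtures exist within the MAR model, with a different prevalence function under each.

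Fix an integer $\ell>1/\eta$. In this appendix constants may also depend on $\ell$.

### C.1 A finite model

Take a finite bipartite graph $(\mathcal V,\mathcal E)$ with no cycle of length at most $\ell$. We require that each vertex has a sign $\pm1$ and has $2\ell+2$ neighbours of each sign. To obtain such a graph, give half of each side of the complete bipartite graph $K_{4\ell+4,4\ell+4}$ each sign, and pass to a finite cover with large girth. Such covers exist because the fundamental group of a finite graph is free, and hence residually finite.

The two sides will represent the two incomplete patterns, and the edges will represent complete covariate values. The *colour* $\sigma_e=\pm1$ of an edge is the product of the signs of its ends. For a small fixed $\epsilon_0>0$, put

$$p_e(1)=1/2+\epsilon_0\sigma_e,\qquad p_e(0)=1-p_e(1).$$

Let $f\in[1,2]^{\mathcal E}$ and $\theta\in[-1,1]^{\mathcal V\times\{0,1\}}$, and let $\epsilon>0$ and $\varrho\ge0$ be small. Edge $e$ has mass $f_e$ and status probabilities

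$$p_e^\varrho(y)=p_e(y)+(2y-1)\epsilon\varrho.$$

An individual with status $y$ on an edge containing $v$ reveals only $v$ with probability $1/4+\epsilon\theta_v(y)$. The observable masses are then, for $e=\{v,v'\}$,

$$G_{e,y}=f_e\,p_e^\varrho(y)\{1/2-\epsilon\theta_v(y)-\epsilon\theta_{v'}(y)\},$$

$$G_{v,y}=\{1/4+\epsilon\theta_v(y)\}\sum_{e\ni v}f_e\,p_e^\varrho(y).$$

Their sum is $\sum_ef_e$.

We make an invertible linear change of coordinates, which does not depend on $f$, $\theta$ or $\varrho$:

$$\Xi^1_e=\frac{2G_{e,0}}{p_e(0)},\qquad\Xi^2_e=\frac1\epsilon\Big\{\frac{G_{e,0}}{p_e(0)}-\frac{G_{e,1}}{p_e(1)}\Big\},\qquad\Xi^3_{v,y}=\frac1\epsilon\Big(2G_{v,y}-\sum_{e\ni v}G_{e,y}\Big).$$

The factors $1/\epsilon$ cancel, so $\Xi$ is a polynomial in $(f,\theta,\epsilon,\varrho)$. Let $\psi_v=\theta_v(1)-\theta_v(0)$. At $\epsilon=\varrho=0$ this polynomial equals

$$\Xi^1_e=f_e,\qquad\Xi^2_e=f_e(\psi_v+\psi_{v'}),\qquad\Xi^3_{v,y}=\sum_{e=\{v,v'\}}f_e\,p_e(y)\{3\theta_v(y)+\theta_{v'}(y)\}, \tag{C.1}$$

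where the last sum is over the edges containing $v$.

**Lemma C.1.** *No nonzero polynomial of degree at most $\ell$ vanishes at the vector (C.1) for all $(f,\theta)$ in the above box.*

*Proof.* Such a polynomial $P$ would vanish for all real $(f,\theta)$, and hence on the closure of the image of (C.1). Choose a monomial of $P$ with nonzero coefficient. Let $S$ be the set of edges $e$ for which $\Xi^1_e$ or $\Xi^2_e$ occurs in it. Since $|S|\le\ell$, the set $S$ is a forest. Let $W$ be the set of its at most $2\ell$ vertices.

We show that the closure contains the whole subspace

$$\{\Xi:\ \Xi^1_e=\Xi^2_e=0\text{ for all }e\notin S\}.$$

This is a contradiction, because the chosen monomial survives restriction of $P$ to that subspace.

By density, it suffices to consider points with $\Xi^1_e\ne0$ for all $e\in S$. Take $f=\Xi^1$. Since $S$ is a forest, we can choose $\psi$ such that $f_e(\psi_v+\psi_{v'})=\Xi^2_e$ on $S$. Put $\theta(0)=0$ and $\theta(1)=\psi$. This gives the required $\Xi^1$ and $\Xi^2$.

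Now replace $f$ by $f+tz$ and $\theta_v(y)$ by $\theta_v(y)+\omega_v/t$, where $z\in\mathbb R^{\mathcal E}$, and $\omega\in\mathbb R^{\mathcal V}$ vanishes on $W$. No term of order $1/t$ arises, since $f$ is supported on $S$. As $t\to0$, the coordinates $\Xi^1$ and $\Xi^2$ return to their values, whereas $\Xi^3_{v,y}$ changes by

$$\sum_{e=\{v,v'\}}z_e\,p_e(y)(3\omega_v+\omega_{v'}). \tag{C.2}$$

It remains to choose $\omega$ so that (C.2), as a linear function of $z$, is onto.

The vectors $(p_e(0),p_e(1))$ of the two colours are linearly independent. It is therefore enough to show that, for each colour, the system

$$\lambda_v(3\omega_v+\omega_{v'})+\lambda_{v'}(3\omega_{v'}+\omega_v)=0\quad\text{for all edges $\{v,v'\}$ of that colour} \tag{C.3}$$

has only the solution $\lambda=0$.

Choose $\omega$ outside $W$ so that two conditions hold. First, both coefficients in (C.3) are nonzero on every edge with an end outside $W$. Second, on every cycle $v_1,\dots,v_{2j},v_{2j+1}=v_1$ that avoids $W$,

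$$\prod_{i=1}^{2j}(3\omega_{v_i}+\omega_{v_{i+1}})\ne\prod_{i=1}^{2j}(3\omega_{v_{i+1}}+\omega_{v_i}).$$

The two products have different linear factors. The conditions thus exclude only the zeros of finitely many nonzero polynomials, and can be met.

In each colour, every vertex has at least two neighbours outside $W$. After deleting $W$, every component of that colour therefore contains a cycle. Following (C.3) around the cycle shows that $\lambda=0$ on it. Then (C.3) gives $\lambda=0$ on the whole component, and finally on $W$. ∎

**Lemma C.2.** *There is a $\varrho_0>0$ with the following property. For every $0<\epsilon\le\varrho_0$, there are two distributions for $(f,\theta)$ on the box such that all moments of $G$ of degree at most $\ell$ agree, the first being used with $\varrho=0$ and the second with $\varrho=\varrho_0$.*

*Proof.* Consider the vector of all monomials in $\Xi$ of degree at most $\ell$, including the constant. By Lemma C.1, its values at $\epsilon=\varrho=0$ span the whole space. Choose points $(f^i,\theta^i)$ in the box whose vectors form a basis. Let $\mathbf M(\epsilon,\varrho)$ be the square matrix whose columns are the monomial vectors at these points. It is continuous in $(\epsilon,\varrho)$ and invertible at $(0,0)$.

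Let $\mathbf w^0$ be the uniform probability vector, and put

$$\mathbf w^1=\mathbf M(\epsilon,\varrho_0)^{-1}\mathbf M(\epsilon,0)\mathbf w^0.$$

For small $\varrho_0$, the entries of $\mathbf w^1$ are positive for all $\epsilon\le\varrho_0$. They sum to 1 because the constant monomial is included. These weights match the moments of $\Xi$. The linear map from $\Xi$ to $G$ is the same in both cases, so they match those of $G$. ∎

### C.2 Embedding in the unit cube

Let $r_1,r_2$ be the two patterns. Relabel the coordinates so that $1\in r_1\setminus r_2$ and $2\in r_2\setminus r_1$. Take $M=\lceil n^{(1+\eta)/k'}\rceil$, and use $M^{k'}$ copies of the graph, indexed by $j\in\{1,\dots,M\}^{k'}$. Put $h=1/(3M|\mathcal V|)$.

To the edge $e=\{v,v'\}$ of copy $j$, with $v$ on the first side, we assign a point $x(j,e)$ as follows.

- Coordinate 1 encodes $(j_1,v)$ injectively on a grid with spacing $h$. It lies in $[0,1/3]$ if $v$ has sign $-1$, and in $[2/3,1]$ otherwise.
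- Coordinate 2 encodes $(j_1,v')$ in the same way.
- Every other coordinate equals one of $j_2/M,\dots,j_{k'}/M$, or equals 0 if $k'=1$. Each of the indices $2,\dots,k'$ is used both in $r_1\setminus\{1\}$ and in $r_2\setminus\{2\}$. This is achieved by first using as many distinct indices as possible in $r_1\cap r_2$, and then completing the two patterns separately.

The $r_1$-projection of $x(j,e)$ depends only on $(j,v)$, and the projections for distinct pairs $(j,v)$ are at least $h$ apart. The same holds for $r_2$ and $(j,v')$.

Let $\chi$ be a smooth function equal to $-1$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. The two prevalence functions are

$$p^0(x)=1/2+\epsilon_0\chi(x_1)\chi(x_2),\qquad p^1=p^0+\epsilon\varrho_0.$$

They satisfy (A1) when $\epsilon_0$ and $\epsilon$ are small.

Under $p^i$, draw $(f^{(j)},\theta^{(j)})$ independently for the copies from the corresponding distribution in Lemma C.2. Let $P_X$ give $x(j,e)$ a mass proportional to $f^{(j)}_e$.

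Define $\pi_{r_1}(\cdot,y)$ and $\pi_{r_2}(\cdot,y)$ as $1/4$ plus smooth bumps of radius $h/3$. The bumps are centred at the projected points and have heights $\epsilon\theta^{(j)}_v(y)$. All other incomplete patterns have probability zero. With $\epsilon=c_2h^\alpha$ and $c_2$ small, (2.1), (A2) and (A3) hold.

### C.3 The testing bound

Put $\lambda_n=2n/(M^{k'}|\mathcal E|)$, which is of order $n^{-\eta}$. Suppose that for each copy we observe independent Poisson counts with means $\lambda_nG^{(j)}$. The total count has mean at least $2n$, so it is at least $n$ with probability tending to 1. On that event, drawing $n$ observations without replacement gives an i.i.d. sample of $(R,X_R,Y)$. The group tests can be computed from this sample.

For one copy, the probability of a count vector $z$ is

$$e^{-\lambda_n|G|}\prod_i\frac{(\lambda_nG_i)^{z_i}}{z_i!},\qquad |G|=\sum_iG_i\le2|\mathcal E|.$$

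Expand the exponential. By Lemma C.2, the terms of total degree at most $\ell$ in $G$ have the same mean under both hypotheses. The absolute values of the terms of degree $i$, summed over $z$, equal $(2\lambda_n|G|)^i/i!$. The total variation distance between the two mixtures for one copy is thus at most $C\lambda_n^{\ell+1}$. For all copies together it is at most

$$CM^{k'}\lambda_n^{\ell+1}\le Cn^{1-\eta\ell}\to0.$$

Every $P_X$ in the construction is at least one half of the uniform distribution $P_0$ on the points $x(j,e)$. Given an estimator, select whichever of $p^0$ and $p^1$ is closer to it in $L_2(P_0)$. The two error probabilities of this test sum to at least $1-o(1)$, and an error entails a loss of at least $(\epsilon\varrho_0)^2/8$. Hence

$$\mathcal M_n\ge\{1-o(1)\}(\epsilon\varrho_0)^2/16\ge c_\eta\,n^{-2(1+\eta)\alpha/k'}.\qquad∎$$

## References

Andridge, R. R. and Little, R. J. A. (2010). A review of hot deck imputation for survey non-response. *Int. Stat. Rev.*, 78:40–64.

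Celeux, G. and Diebolt, J. (1985). The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Comput. Statist. Quart.*, 2:73–82.

Chérief-Abdellatif, B.-E. and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.

Delaigle, A., Huang, W., and Lei, S. (2020). Estimation of conditional prevalence from group testing data with missing covariates. *J. Amer. Statist. Assoc.*, 115:467–480.

Delaigle, A. and Meister, A. (2011). Nonparametric regression analysis for group testing data. *J. Amer. Statist. Assoc.*, 106:640–650.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. Ser. B*, 39:1–38.

Gill, R. D., van der Laan, M. J., and Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. In *Proceedings of the First Seattle Symposium in Biostatistics*, pages 255–294. Springer, New York.

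Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*, 52:793–816.

Milne, S. C. (1980). Peano curves and smoothness of functions. *Adv. Math.*, 35:129–157.

Ray Choudhury, J., Verchand, K. A., Samworth, R. J., and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63:1026–1043.

Robins, J. M. and Gill, R. D. (1997). Non-response models for the analysis of non-monotone ignorable missing data. *Stat. Med.*, 16:39–56.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 16:285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*, 3:1305–1321.

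Rubin, D. B. (1976). Inference and missing data. *Biometrika*, 63:581–592.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10:1040–1053.

Sun, B. and Tchetgen Tchetgen, E. J. (2018). On inverse probability weighting for nonmonotone missing at random data. *J. Amer. Statist. Assoc.*, 113:369–379.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62:3702–3720.

Zou, Y., Hu, H., Kremling, G., and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.
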